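# Master Sequences: Selecting and Ordering Primary Effects in Repairable Domains of Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Primary effects restrict the operators that a planner considers, at the risk of making its plans more expensive. We show that a severe restriction is compatible with nearly optimal plans. We consider propositional domains with $n$ variables in which every operator costs at least 1 and mentions at most $k$ variables, and any single variable can be flipped, in any state, at a cost of at most $K$. We do not limit the number of operators or the causal structure of plans.

For fixed $k$, $K$, and $\epsilon$, every such domain has a family of at most $2^{\epsilon n}$ sequences of $O(n)$ operators with the following property. Every problem has a plan within a factor $1+\epsilon$ of optimal that is obtained from one of the sequences by skipping operators and repairing unmet conditions.

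If problems are drawn independently across variables, and a constant fraction of the variables must change on average, then a single sequence serves all but an exponentially small fraction of problems. Exhaustive search learns it from a number of unsolved examples that does not depend on $n$. The sequence gives a complete selection of primary effects, with $O(n)$ operators besides those needed for repairs, and it reduces near-optimal planning to satisfiability of linear-size formulas. We also show that repairability, independence, and the factor $1+\epsilon$ cannot be dropped.

## 1 Introduction

A planner with *primary effects* adds an operator to a plan only for the sake of certain designated effects. The technique goes back to STRIPS [Fikes and Nilsson, 1971]. Fink and Yang [1997] formalized it and identified the two quantities that decide its value: the branching factor of the restricted search and the *cost increase* of the resulting plans.

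Selecting fewer primary effects lowers the first quantity and raises the second. The learner of Fink and Yang adds primary effects until the cost increase is acceptable, but nothing prevents it from selecting all of them. Their work thus leaves a basic question open: *does a small selection with a cost increase close to 1 exist?*

We give a positive answer for a general class of domains and distributions of problems. In this class, we can fix in advance both a linear number of operators and the order of their execution.

### 1.1 Motivating Examples

**Example 1**
A pottery makes $n$ kinds of pots, and its kiln fires one or two pots at a cost of 1. There is an operator for every pair of pots. Each day, every kind is ordered with probability $1/2$.

Suppose that we keep only the pairs whose numbers differ by at most $b$. Two consecutive ordered pots are farther apart with probability at most $2^{-b}$. Hence, about $bn$ of the $\Theta(n^2)$ operators give a cost increase of $1+O(2^{-b})$ on typical days.

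**Example 2**
Now consider a workshop whose operations consume parts, produce other parts, and change the settings of machines. Each operation involves a few items, but the table of operations is arbitrary. We may also buy or discard any part, or change any one setting, at a high but bounded price.

A cheap plan is a long chain of operations that share machines and pass parts to each other. Both the operations and their order depend on the day's stock and orders, and there is no symmetry to exploit. We prove that, if stock and orders are independent across items, the workshop can nevertheless post one list of $O(n)$ operations and work from it on almost every day, with almost no loss.

### 1.2 Overview of the Results

We call such a list a *master sequence*. A planner chooses a subsequence of it and repairs the preconditions and goals that remain unmet.

Our main result, Theorem 1, holds in every domain with operators of bounded size. For any set of problems, one master sequence of linear length serves a subexponentially small or larger fraction of the set, almost as well as their best operator sequences of linear length. Here we charge a fixed penalty for each unmet condition. In domains where repairs have bounded cost, the theorem has three consequences.

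First, $2^{\epsilon n}$ master sequences give a cost increase of at most $1+\epsilon$ on *every* problem (Theorem 2). Second, *one* sequence does so on almost every problem, if the variables are independent and a constant fraction of them must change. We can learn it from a constant number of examples (Theorem 3). Third, planning with a master sequence reduces to satisfiability of formulas of size $O(n)$ (Theorem 4).

Researchers have used subsequences of a stored plan since the work on triangle tables [Fikes *et al.*, 1972], and more recently in planning with patterns [Cardellini *et al.*, 2024]. Haslum and Jonsson [2000] studied the removal of redundant operators. We know of no earlier theorem that guarantees both linear size and nearly optimal cost for these methods.

The closest mathematical results lie outside planning. Stochastic matching has nearly lossless sparsifiers of bounded degree [Behnezhad *et al.*, 2020; Behnezhad, 2026]; see also Ahmadian *et al.* [2026] on independent vertex arrivals. The sparsification lemma for satisfiability [Impagliazzo *et al.*, 2001] has recent counterparts for covers by sets of bounded size and for Hamiltonian cycles [Chen *et al.*, 2026; Koana *et al.*, 2026]. Unlike our theorem, these lemmas are exact and come with fast algorithms.

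In those problems, a solution is an assignment, an unordered set, or a single tour. A plan is a partial order of many interleaved processes, and this difference is essential. Exact sparsification is *false* for planning (Section 7.1). Nor can we remove the ordering by a few deletions, since some sparse acyclic graphs keep long paths after losing a small constant fraction of their edges [Schnitger, 1983].

The new step in our proof is to break operators into fragments, move the fragments in time, and reassemble them into *different* operators, taken from the solutions of other problems.

### 1.3 Outline of the Article

Section 2 defines master sequences and relates them to primary effects. Section 3 states the main theorem and derives the guarantee for all problems. Section 4 proves the main theorem. We then present the learner (Section 5), the search reduction (Section 6), and the limits of the results (Section 7). Section 8 concludes.

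## 2 Planning with Master Sequences

We describe the domains (Section 2.1), introduce plans with unmet conditions (Section 2.2), and show how a master sequence selects primary effects (Section 2.3).

### 2.1 Planning Domains

A *domain* has $n$ Boolean variables and a finite library of ground operators. An operator has a consistent set of precondition literals, a nonempty consistent set of effect literals, and a cost of at least 1. The domain has *arity* $k$ if no operator mentions more than $k$ variables.

A *problem* $x$ gives each variable an initial value and a goal condition, which is 0, 1, or none. There are $6^n$ problems. We write $\mathrm{opt}(x)$ for the least cost of a plan that solves $x$.

**Definition 1** *A domain is* $K$-repairable, *where $K\ge1$, if in every state and for every variable there is an executable plan of cost at most $K$ whose only net result is to flip that variable. We call these plans* repairs.

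We denote by $\mathcal R$ a set of operators sufficient for all repairs. In Example 2, it has one operator per literal. In a $K$-repairable domain, $\mathrm{opt}(x)\le Kn$, so optimal plans have at most $Kn$ operators.

### 2.2 Drafts and Flaws

An operator has one *use* of every variable that it mentions. The use specifies the variable, the value required of it, if any, and the value left after execution. If the operator only tests the variable, the value left is the tested one.

A *draft* $\Pi$ is any sequence of operators. A *flaw* of $\Pi$ for a problem $x$ is a precondition or goal literal that disagrees with the value left by the preceding use of its variable. If there is no preceding use, we compare it with the initial value. Given a penalty $K$, we define
$$\mathrm{price}(\Pi,x)=\mathrm{cost}(\Pi)+K\cdot(\text{number of flaws}).$$

**Lemma 1**

*(a) For a given problem, the number of flaws depends only on the sequence of uses of each variable. Deleting one use adds at most one flaw.*

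*(b) Changing the problem at one variable changes the price by at most $2K$.*

*(c) In a $K$-repairable domain, inserting repairs turns $\Pi$ into a solution of cost at most $\mathrm{price}(\Pi,x)$. Hence, $\mathrm{opt}(x)$ is the least price of a draft.*

**Proof** Deleting a use affects only the next use or goal condition of its variable. Changing the problem affects only the first use and the goal condition. For (c), we repair each flaw immediately before the literal is needed. Conversely, every solution is a draft without flaws. □

### 2.3 Master Sequences and Primary Effects

**Definition 2** *A* master sequence *$\sigma$ is a sequence of operators, possibly with repetitions. We denote by $\mathrm{price}_\sigma(x)$ the least price for $x$ of a subsequence of $\sigma$.*

We follow Fink and Yang [1997] in the remaining definitions. An effect of an operator in a plan is *justified* if it is a later precondition or goal and no operator in between assigns its variable. A plan is *primary-effect justified* if each operator has a justified primary effect.

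A selection is *complete* if all solvable problems have such plans. The *cost increase* is the ratio of the least cost of such a plan to $\mathrm{opt}(x)$; we set it to 1 when $\mathrm{opt}(x)=0$.

**Lemma 2** *In a $K$-repairable domain of arity $k$, select as primary exactly the effects of the operators in $\sigma$ and in $\mathcal R$. This selection is complete. If $\mathrm{opt}(x)>0$, its cost increase on $x$ is at most $\min\{kK,\ \mathrm{price}_\sigma(x)/\mathrm{opt}(x)\}$.*

**Proof** Lemma 1(c) gives a solution of cost at most $\mathrm{price}_\sigma(x)$ that consists of selected operators. Deleting an operator with no justified effect preserves correctness, and we repeat such deletions while possible.

If $g$ goal literals are false initially, the empty subsequence has price $Kg$, whereas $\mathrm{opt}(x)\ge g/k$. □

## 3 Completeness and Cost Increase

Lemma 2 settles completeness, so it remains to find short master sequences with low prices.

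### 3.1 The Main Theorem

Let $\mathrm{best}_N(x)$ be the least price of a draft with at most $N$ operators. The following theorem does not assume repairability.

**Theorem 1** *For every $k$ and $\epsilon\in(0,1)$, there is a constant $B=B(k,\epsilon)$ with the following property. Consider a domain of arity $k$, a penalty $K>0$, an integer $N\ge n$, and a nonempty set $\mathcal X$ of problems. There is a master sequence $\sigma$ of length at most $BN$ such that*
$$\mathrm{price}_\sigma(x)\le \mathrm{best}_N(x)+\epsilon KN$$
*for at least $\frac14e^{-\epsilon N}|\mathcal X|$ of the problems $x\in\mathcal X$.*

We prove it in Section 4, with $B$ doubly exponential in a polynomial of $1/\epsilon$.

### 3.2 A Guarantee for All Problems

**Theorem 2** *For all $k$, $K$, and $\epsilon\in(0,1)$, there is a constant $B$ such that every $K$-repairable domain of arity $k$ has a family of at most $2^{\epsilon n}$ master sequences, each of length at most $Bn$, with the following property. For every problem $x$, some sequence $\sigma$ in the family satisfies $\mathrm{price}_\sigma(x)\le(1+\epsilon)\,\mathrm{opt}(x)$.*

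**Proof** We store solutions for the cheap problems and cover the rest by Theorem 1. Choose $\xi\in(0,1/k)$ so small that $(4e/k\xi)^{k\xi}\le2^{\epsilon/2}$.

If $\mathrm{opt}(x)\le\xi n$, an optimal plan mentions at most $k\xi n$ variables. For every set of at most $k\xi n$ variables and every two assignments to it, we store a cheapest plan that mentions only this set and leads from the first assignment to the second, provided that its cost is at most $\xi n$. We store at most $2^{\epsilon n/2}$ plans, and they include optimal solutions of all cheap problems.

For the other problems, let $N=\lceil Kn\rceil$, so that $\mathrm{best}_N=\mathrm{opt}$. We repeatedly apply Theorem 1, with accuracy $\epsilon\xi/(8K^2)$, to the problems not yet served. The error is at most $\epsilon\xi n\le\epsilon\,\mathrm{opt}(x)$. Each round serves at least a fraction $\frac14e^{-\epsilon n/4}$ of the remaining problems, so $8ne^{\epsilon n/4}+1$ rounds suffice.

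The total is at most $2^{\epsilon n}$ when $n$ exceeds a constant. For smaller $n$, we concatenate optimal plans of all problems into one sequence. □

### 3.3 Summary of Terminology

**Use** What an operator requires of one variable and what it leaves there.

**Draft** A sequence of operators that may have unmet conditions, called flaws.

**Price** The cost of a draft plus $K$ for each flaw.

**Master sequence** A fixed sequence whose subsequences are the allowed drafts.

## 4 Analysis of Master Sequences

We prove Theorem 1 by an extremal argument. We choose a distribution of problems and timed drafts that balances low price, coverage of many problems, and predictability of steps. If its steps were hard to predict, we could rebuild the drafts and improve the balance.

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information, and $\mathrm{KL}$ for relative entropy. In this section, the constants in $O(\cdot)$ depend only on $k$.

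We use the inequality of Marton [1986]. If $P$ is a product distribution on $D$ coordinates, then any distribution $P'$ can be coupled with $P$ so that the expected number of differing coordinates is at most $\sqrt{D\cdot\mathrm{KL}(P'\Vert P)/2}$. The case $D=1$ is Pinsker's inequality.

### 4.1 Separating the Columns of an Array

We begin with the tool for reassembling operators. Consider arrays with $q$ rows and $k$ columns, and identify two arrays if they differ only by permutations within columns. The distance between two arrays is the least number of entries that must be changed to turn one into the other. The *distance* between two random arrays is the least expected distance over all couplings. It satisfies the triangle inequality.

Let $P$ be a distribution on a product of $k$ finite sets, with marginals $P_C$ for sets $C$ of columns. The array $\mathrm{Rows}(P)$ has independent rows drawn from $P$. The array $\mathrm{Entries}(P)$ has independent entries, with those of column $i$ drawn from $P_i$.

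We call a tuple $a$ *$\beta$-diffuse* if
$$P_C(a_C)\le(\beta q)^{|C|-1}\prod_{i\in C}P_i(a_i)\qquad\text{whenever }|C|\ge2 .$$

**Lemma 3** *If a tuple drawn from $P$ fails to be $\beta$-diffuse with probability $b$, then the distance between $\mathrm{Rows}(P)$ and $\mathrm{Entries}(P)$ is $O\big(q(\sqrt b+\beta^{1/4})\big)$.*

**Proof** We adapt the entropy method for counting matchings [Radhakrishnan, 1997; Linial and Luria, 2014].

We may assume $b\le1/2$. Let $P'$ be $P$ conditioned on the diffuse tuples. Replacing $P$ by $P'$ changes at most $kbq$ entries in expectation. Put $\rho(a)=P'(a)/\prod_iP_i(a_i)$.

Draw independent rows $a^1,\dots,a^q$ from $P'$. In each column $i\ge2$, move the entry of row $t$ to position $\pi_i(t)$, where the $\pi_i$ are independent uniform permutations. Call the result $Y$, and write $\pi(t)=(\pi_2(t),\dots,\pi_k(t))$.

The probability of a pair $(Y,\pi)$ equals the probability of $Y$ under $\mathrm{Entries}(P)$ times $(q!)^{1-k}\prod_t\rho(a^t)$. Therefore,
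$$\mathrm{KL}(Y\Vert\mathrm{Entries}(P))=-(k-1)\ln q!+\sum_{t=1}^q\Big(\mathbb E\ln\rho(a^t)+H\big(\pi(t)\mid Y,\pi(1),\dots,\pi(t-1)\big)\Big).$$

Every finite random variable $W$ and nonnegative function $f$ satisfy $H(W)+\mathbb E\ln f(W)\le\ln\sum_wf(w)$. We apply this to $\pi(t)$, which ranges over unused positions, and then apply Jensen's inequality. The $t$-th term is at most
$$\ln\sum_{t_2,\dots,t_k\ge t}\mathbb E\,\rho\big(a^t_1,a^{t_2}_2,\dots,a^{t_k}_k\big).$$

The equalities among $t,t_2,\dots,t_k$ divide the columns into classes $C$. If there are $g$ classes, the expectation equals
$$\sum_aP'(a)\,\frac{\prod_CP'_C(a_C)}{\prod_iP_i(a_i)}\le(1-b)^{-k}(\beta q)^{k-g}.$$

Let $s=q-t+1$, and choose $t_2,\dots,t_k$ in turn. Each index is either new, with at most $s$ choices, or repeated, with at most $k$ choices and a factor $\beta q$. The sum is thus at most $(1-b)^{-k}(s+k\beta q)^{k-1}$. Since $\ln(1+y)\le\sqrt y$, the relative entropy is at most
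$$2kbq+k\sum_{s=1}^q\ln\Big(1+\frac{k\beta q}{s}\Big)\le2kq\big(b+\sqrt{k\beta}\big).$$
Marton's inequality, with $D=kq$, completes the proof. □

### 4.2 An Extremal Distribution

We divide all prices by $K$, so that a flaw costs 1. From now on, we need only that costs are nonnegative. We keep one cheapest operator for each set of uses, and add an *idle* operator with no uses and cost 0. There are then at most $(7N)^k$ operators.

A *step* is an operator with a time in $\{1,\dots,N^2\}$. A *schedule* is a set of exactly $N$ steps in which steps that share a variable have different times. Sorting by time and omitting idle steps gives a draft, whose price does not depend on the order of ties.

Let $\mu$ be a distribution of pairs $(X,\Pi)$, where $X\in\mathcal X$ and $\Pi$ is a schedule. Let $S$ be a uniformly random step of $\Pi$, always chosen with fresh randomness. We measure its unpredictability by
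$$h(\mu)=H(S)-\ln N,\qquad\text{so that}\qquad0\le h(\mu)\le(k+1)\ln(7N).$$

Let $h_0$ be sufficiently large in terms of $k$, and such that $\gamma=(\ln h_0)^{-1/5}\le\epsilon/4$. The function
$$\varphi(y)=-\big(\ln(y+h_0)\big)^{-1/5}$$
is increasing and concave for $y\ge0$, with values in $[-\gamma,0)$. We choose $\mu$ to minimize
$$\Psi(\mu)=\frac{\mathbb E[\mathrm{price}(\Pi,X)-\mathrm{best}_N(X)]}{N}+\frac{\ln|\mathcal X|-H(X)}{N}+\varphi(h(\mu)).$$
A minimizer exists by compactness.

**Lemma 4** *The minimizer satisfies $h(\mu)\le h_0^2$.*

We first derive the theorem from this lemma.

**Proof of Theorem 1** A uniform problem with its best draft, padded with idle steps, gives $\Psi<0$. The first two terms of $\Psi(\mu)$ are nonnegative, so each is at most $\gamma$.

Let $B=\exp(4kh_0^2/\epsilon)$, and call a step *frequent* if it belongs to $\Pi$ with probability at least $1/B$. There are at most $BN$ frequent steps. We form $\sigma$ by sorting the non-idle ones by time.

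The value $h(\mu)$ is the expectation, at $s=S$, of the nonnegative quantity $\ln(1/\Pr[s\in\Pi])$. Hence, $S$ is infrequent with probability at most $h_0^2/\ln B=\epsilon/(4k)$.

Deleting the infrequent steps of $\Pi$ leaves a subsequence of $\sigma$. Its price is at least $\mathrm{best}_N(X)$, and by Lemma 1(a) the expected excess is at most $\gamma N+\epsilon N/4\le\epsilon N/2$. Thus, the set $\mathcal G$ of problems that satisfy the required inequality has probability at least $1/2$. It follows that
$$\ln|\mathcal X|-\gamma N\le H(X)\le\ln2+\tfrac12\ln|\mathcal G|+\tfrac12\ln|\mathcal X|,$$
and so $|\mathcal G|\ge\frac14e^{-2\gamma N}|\mathcal X|$. □

The rest of Section 4 proves Lemma 4. Suppose that $h=h(\mu)>h_0^2$, and put
$$\ell=\ln h,\qquad\eta=\ell^{-1/2}.$$
All estimates below assume that $h$ is large in terms of $k$, and $o(1)$ refers to $h\to\infty$. Note that $N\ge e^{h/(k+1)}/7$, so $N$ exceeds every quantity of the form $\exp(h^{o(1)})$.

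### 4.3 Short Hints Do Not Predict Steps

Let $\mu'$ be any distribution of problems and schedules. Let $Z$ be a random variable with finitely many values, jointly distributed with them. Conditioning on a value of $Z$ gives another such distribution, whose $\Psi$ is at least $\Psi(\mu)$. We average over $Z$, using $I(X;Z)\le H(Z)$ and the concavity of $\varphi$, and obtain
$$\Psi(\mu)\le\Psi(\mu')+\frac{H(Z)}N+\varphi\big(H(S\mid Z)-\ln N\big)-\varphi(h(\mu')),\tag{1}$$
where $S$ is a random step under $\mu'$.

We now draw $(X,\Pi)$ from $\mu$ and *blur* the schedule by adding an independent uniform number from $[0,1)$ to the time of each step. Blurring preserves the order of the uses of every variable. We write $S^*$ for the step $S$ with its blurred time.

**Lemma 5** *Let $Z$ take finitely many values and be computed, possibly at random, from the blurred schedule. Then $I(S^*;Z)\le2h^2H(Z)/N$.*

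**Proof** Inequality (1) with $\mu'=\mu$, together with concavity, gives $\varphi'(h)\,I(S;Z)\le H(Z)/N$. We have $\varphi'(h)\ge h^{-2}$.

Let $u_1,\dots,u_N$ be the added numbers, and let $u$ be the one added to $S$. They are independent of each other and of $\Pi$, so
$$I(u;Z\mid S)\le\frac1N\sum_iI(u_i;Z\mid\Pi)\le\frac{H(Z)}N.$$
The lemma follows from $I(S^*;Z)=I(S;Z)+I(u;Z\mid S)$. □

### 4.4 Breaking Steps into Fragments

We next separate the uses that regularly occur together from those that meet only rarely. All time intervals below are half-open, of the form $[a,b)$.

For a variable $v$, the *mass* of an interval is the expected number of uses of $v$ with blurred time in it. We cut the time axis into consecutive intervals of mass 1, except that the last may have less. We call them the *segments* of $v$. Altogether, there are at most $kN+n\le2kN$ segments.

The *weight* of a pair of segments of different variables is the expected number of steps with a use in each. The total weight is at most $k^2N$. Consider the values $d=\ell^{10i}$ for $i=1,\dots,\lceil1/\eta\rceil$. For one of them, the pairs with weights in $(e^{-d\ell^{10}},e^{-d}]$ have total weight at most $\eta k^2N$.

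We fix this $d$, and note that $d\ell^{10}=h^{o(1)}$. A pair is *heavy* if its weight exceeds $e^{-d}$, and *light* if its weight is at most $e^{-d\ell^{10}}$.

We cut every segment into $Q=\lceil e^{d\ell^3}\rceil$ intervals of equal mass, called *sites*. Like a segment, a site belongs to one variable. Two sites are *adjacent* if the expected number of steps that use both is at least $e^{-2d}/Q$. A site has mass at most $1/Q$, and hence at most $ke^{2d}$ neighbors.

Let $r=\lceil\ell^2\rceil$. Two sites are *near* if they are joined by a path of at most $k(r+1)$ adjacencies. The number of sites near a given one is at most
$$A=\exp(O(d\ell^2)).$$

Adjacency divides the sites of a step into connected components. We call these components, with their uses, the *fragments* of the step, and number them by their least variables. A step is *clean* if any two of its sites in different fragments lie in a light pair of segments.

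**Lemma 6** *The expected number of steps that are not clean is $O(\eta N)$.*

**Proof** Pairs that are neither heavy nor light account for at most $\eta k^2N$ steps. Any other such step uses two nonadjacent sites in a heavy pair of segments.

There are at most $k^2Ne^d$ heavy pairs, and each contains at most $2Q$ pairs of sites that overlap in time. These steps therefore have expected number at most $k^2Ne^d\cdot2Q\cdot e^{-2d}/Q=O(\eta N)$. □

### 4.5 Grouping Fragments into Clusters

Two fragments that share a site are too close in time for the sites to determine their order. We show that such fragments form small groups. Otherwise, a few sampled steps would predict many others.

**Lemma 7** *We can discard some fragments, $O(\eta N)$ in expectation, and divide the rest into* clusters, *each with a site called its* center, *so that*

*(a) a cluster has at most $h^5$ fragments;*

*(b) kept fragments that share a site are in the same cluster;*

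*(c) all sites of a cluster are near its center;*

*(d) the expected number of steps with two fragments in one cluster is $O(\eta N)$.*

**Proof** Link two fragments of the blurred schedule if they share a site. Call a fragment *crowded* if more than $h^5$ fragments are within $r$ links of it.

Sample $\lfloor N/h^4\rfloor$ steps without replacement, and let $Z$ be the set of their sites. It has at most $kN/h^4$ of the at most $2kNQ$ sites, so $H(Z)\le Nh^{-4+o(1)}$. By Lemma 5 and Pinsker's inequality, $(S^*,Z)$ is within total variation distance $h^{-1+o(1)}$ of an independent pair.

Consider the event that $S^*$ uses a site near a site of $Z$. For an independent pair, its probability is at most $kNA/(QN)=O(\eta)$. Its true probability is therefore also $O(\eta)$.

If $S^*$ has a crowded fragment, then at least $h^5/k$ steps have fragments within $r$ links of that fragment. The sample contains one of these steps with probability at least $1/2$, and then the event occurs. We conclude that the expected number of crowded fragments is $O(\eta N)$, and we discard them.

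We divide the rest by growing balls, as in Awerbuch [1985]. Take a remaining fragment, by a fixed rule, and let $V_i$ be its ball of radius $i$ in the graph of remaining fragments. Since $(1+\eta)^r>h^5$, some $i<r$ satisfies $|V_{i+1}|\le(1+\eta)|V_i|$. For the first such $i$, we make $V_i$ a cluster, with a site of the starting fragment as its center, and discard $V_{i+1}\setminus V_i$. Repeating this process discards at most $\eta kN$ fragments and ensures (a)–(c).

A clean step counted in (d) uses two sites that are near a common site and lie in a light pair of segments. The expected number of such steps is at most $2kNQA^2e^{-d\ell^{10}}=O(\eta N)$. Lemma 6 accounts for the other steps. □

### 4.6 Labels and Windows

We give each center its own clock. For a site $c$, let $F_c(\tau)$ be the expected number of kept fragments with center $c$ and blurred time at most $\tau$, divided by the expected number of all kept fragments with center $c$. We ignore sites for which the denominator is zero. The function $F_c$ is continuous and nondecreasing.

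The *phase* of a kept fragment with center $c$ and time $\tau$ is $F_c(\tau)$. We expand phases in base $L=\lceil h^6\rceil$ and consider their first $J=\lceil d\ell^3\rceil$ digits.

The *description* of a kept fragment consists of its center, its sites, and its uses. For a given center, there are at most $(6A+1)^k$ descriptions. The *label* consists of the description and the first $\kappa$ digits of the phase, where $\kappa\le J$ is chosen in Lemma 8. The number of possible labels is at most
$$2kNQ\,(6A+1)^kL^J\le N\Lambda,\qquad\text{where }\Lambda=e^{d\ell^5}=\exp(h^{o(1)}).$$

The *window* of a label is the set of times $\tau$ that lie in all its sites and for which $F_c(\tau)$ begins with its digits. A window is a half-open interval, possibly empty. With probability 1, every kept fragment lies in the window of its label.

The *row* of a step has $k$ entries. Entry $i$ is the label of fragment $i$. It is $\bot$ if that fragment was discarded, and $\varnothing$ if there is no such fragment. To *refresh* a label is to replace its last digit by an independent uniform digit. Refreshing leaves $\bot$ and $\varnothing$ unchanged.

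The *record* of a step consists of the unblurred step, its sites, and the descriptions and first $J$ digits of its kept fragments. It determines the row for every $\kappa$.

List the blurred steps in uniformly random order as $T_1,\dots,T_N$, with records $R_1,\dots,R_N$. Put $q=\lfloor N/h^8\rfloor$. We now condition on a few records to make the others nearly independent, as in correlation rounding [Raghavendra and Tan, 2012].

**Lemma 8** *There are $j\le h^2q$ and $\kappa\le J$ with the following properties. Let $Z=\{R_1,\dots,R_j\}$, and let $P^Z$ be the distribution of the row of $T_{j+1}$ given $Z$.*

*(a) Given $Z$, the relative entropy of $(R_{j+1},\dots,R_{j+q})$ from the product of its marginals is at most $3q/h$ on average.*

*(b) $I(T_{j+1};Z)\le h^{-2}$.*

*(c) For every column $i$, refreshing changes $P^Z_i$ by $O(\eta)$ in total variation, on average over $Z$.*

**Proof** For an integer $t$, the interval $[t,t+1)$ has mass at most 1 for each variable, so it shares positive mass with at most two of that variable's segments. A given step therefore has at most $(2Q(A+1)L^J)^k$ possible records, and $H(R_1)\le\ln N+2h$.

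By symmetry, the numbers $b_i=H(R_{i+1}\mid R_1,\dots,R_i)$ are nonincreasing. They are at least $\ln(N-i)$, because the records are distinct. Hence, some multiple $j\le h^2q$ of $q$ satisfies $b_j-b_{j+q}\le3/h$. The order of the first $j$ records is irrelevant to the rest, so the average in (a) equals $\sum_{i=0}^{q-1}(b_j-b_{j+i})\le3q/h$.

For (b), we have
$$H(Z)\le j(\ln N+2h)-\ln j!\le3N/h^5,$$
and Lemma 5 gives $I(S^*;Z)\le6/h^3$. Let $E$ indicate that $S^*$ is not among the first $j$ steps. Given $E=1$, which has probability at least $1-h^{-6}$, the pair $(S^*,Z)$ is distributed as $(T_{j+1},Z)$. Thus,
$$I(T_{j+1};Z)\le2I(S^*;Z\mid E)\le2\big(I(S^*;Z)+H(E)\big)\le h^{-2}.$$

For (c), choose a uniform column. Let $W$ consist of this column and the description of the corresponding fragment of $T_{j+1}$, or the symbol $\bot$ or $\varnothing$. Let $\mathcal K$ be the event that the fragment exists and is kept, and let $\theta=\Pr[\mathcal K]$. We may assume $\theta>0$.

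Let $U=(U_1,\dots,U_J)$ be the digits of the fragment's phase. By the definition of the clocks, given $\mathcal K$, the vector $U$ is uniform and independent of the center. Counting descriptions, we get $I(U;W\mid\mathcal K)=O(d\ell^2)$.

Next, $U$ is determined by $T_{j+1}$ and $W$. Given $T_{j+1}$, the variable $W$ has at most $k(A+1)$ values. Therefore,
$$\theta\,I(U;Z\mid W,\mathcal K)\le I(T_{j+1},W;Z)\le I(T_{j+1};Z)+H(W\mid T_{j+1})=O(d\ell^2).$$

The chain rule now gives
$$\theta\sum_{\kappa=1}^J\Big(\ln L-H(U_\kappa\mid U_1,\dots,U_{\kappa-1},W,Z,\mathcal K)\Big)=\theta\,I(U;W,Z\mid\mathcal K)=O(d\ell^2).$$
For some $\kappa$, the term multiplied by $\theta$ is $O(1/\ell)=O(\eta^2)$. This term is the average relative entropy of digit $\kappa$ from a uniform digit. Pinsker's and Jensen's inequalities yield (c) for a random column, and hence for every column. □

### 4.7 Moving and Reassembling the Fragments

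We now spread each cluster out in time. Rank its fragments $1,2,\dots$ by blurred time, breaking ties arbitrarily. Choose an independent uniform offset $o\in\{0,\dots,L-1\}$ for the cluster. In the label of the fragment of rank $i$, replace the last digit by $(o+i)\bmod L$.

We call the results the *new labels*. A cluster *wraps* if some $o+i$ is at least $L$, which has probability at most $1/h$.

**Lemma 9** *Consider two kept fragments, in clusters that do not wrap, that use a common variable. All times in the new window of the earlier fragment precede all times in the new window of the later one.*

**Proof** If the two uses lie in different sites, these sites separate the windows. Otherwise, the fragments share a cluster and hence a clock. The first $\kappa-1$ digits of the earlier fragment form a number no greater than those of the later one. If the numbers are equal, the earlier fragment has the smaller new last digit. The claim follows because the clock is nondecreasing. □

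The fragments of an original step may now have disjoint windows, so we must combine fragments in a new way.

A *slot* is a use together with the window of a label that contains this use. There are at most $kN\Lambda$ slots, and they do not depend on the sampled schedule. A *placement* is a non-idle operator with one slot for each of its uses, such that the windows have a common point. Its *time* is the greatest left endpoint of these windows, which lies in all of them.

**Lemma 10** *We can transform $\Pi$, at random, into a set of at most $N$ placements in which the windows of each variable are pairwise disjoint. The expected price for $X$ of these placements, sorted by time, is at most $\mathbb E\,\mathrm{price}(\Pi,X)+O(\sqrt\eta N)$.*

**Proof** We show that a random block of rows with new labels looks like a block of original rows whose columns have been permuted.

*The value of an array.* Call a row *feasible* if it has no $\bot$, its labels concern disjoint sets of variables, their windows have a common point, and their uses are exactly those of some operator. Its cost is the cost of that operator. The row $(\varnothing,\dots,\varnothing)$ is feasible at cost 0.

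Given an array, we may form feasible rows by taking one entry from each column, using no entry twice. Let $\Phi$ be the minimum, over all ways of doing so, of the cost of the formed rows plus $k$ for each unused entry. Changing one entry changes $\Phi$ by at most $k^2$, since we can abandon the row that used it.

Divide $T_{j+1},\dots,T_N$ into blocks of $q$ steps, leaving fewer than $q$ steps over. The blocks have the same distribution. We claim that the array $Y$ of a block, with its new labels, satisfies
$$\mathbb E\,\Phi(Y)\le q\,\mathbb E\,\mathrm{cost}(S)+O(\sqrt\eta\,q).\tag{2}$$

*Most rows are diffuse.* Let $a$ be the original row of $T_{j+1}$. Except with probability $O(\eta)$, the following conditions hold.

1. The step is clean, and $a$ has no $\bot$. This follows from Lemmas 6 and 7.
2. Every label satisfies $P^Z_i(a_i)\ge\eta/(N\Lambda)$, and every entry $\varnothing$ satisfies $P^Z_i(a_i)\ge\eta$. This follows by counting labels.
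3. Every two labels satisfy $P^Z_{\{i,i'\}}(a_i,a_{i'})\le2e^{-d\ell^{10}}/N$.

To verify the third condition, take the segment of the least variable in each of the two fragments. This pair of segments is determined by $T_{j+1}$, and also by the two labels. For a clean step, the pair is light, so its unconditional probability is at most $e^{-d\ell^{10}}/N$.

The outcomes whose probability more than doubles under a change of distribution have new total probability at most twice the total variation distance. By Lemma 8(b), this distance is $O(1/h)$ on average when we condition on $Z$. The third condition follows.

Assume the three conditions, and consider a set $C$ of at least two columns. If $a_C$ contains at least two labels, then
$$\frac{P^Z_C(a_C)}{\prod_{i\in C}P^Z_i(a_i)}\le2e^{-d\ell^{10}}(\Lambda/\eta)^kN^{|C|-1}\le(\eta^2q)^{|C|-1}.$$
If it contains at most one label, the ratio is at most $\eta^{-(|C|-1)}$, which gives the same bound. Thus, $a$ is $\eta^2$-diffuse. By Lemma 3, the distance between $\mathrm{Rows}(P^Z)$ and $\mathrm{Entries}(P^Z)$ is $O(\sqrt\eta\,q)$ on average.

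*Comparing arrays.* We pass through the following arrays, conditioning on $Z$ and averaging the distances over $Z$. Refreshing all entries of two random arrays cannot increase their distance.

- The array $Y$ is within $O(\eta q)$ of the original block with all entries refreshed. Indeed, fragments in distinct clusters receive independent uniform digits. Lemma 7(d) bounds the number of steps with two fragments in one cluster. A fragment shares its cluster with another step of the block with probability at most $h^5q/(N-1)=O(h^{-3})$.
- The refreshed original block is within $O(q/\sqrt h)$ of the refreshed $\mathrm{Rows}(P^Z)$, by Lemma 8(a) and Marton's inequality.
- The refreshed $\mathrm{Rows}(P^Z)$ is within $O(\sqrt\eta\,q)$ of the refreshed $\mathrm{Entries}(P^Z)$.
- The refreshed $\mathrm{Entries}(P^Z)$ is within $O(\eta q)$ of $\mathrm{Entries}(P^Z)$, by Lemma 8(c).
- Finally, $\mathrm{Entries}(P^Z)$ is within $O(\sqrt\eta\,q)$ of $\mathrm{Rows}(P^Z)$.

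A row of the last array is the row of an actual step of some schedule. Unless it contains $\bot$, which has probability $O(\eta)$, it is feasible at the cost of that step. Inequality (2) follows.

*The new draft.* In every block, take the rows that attain $\Phi$. Omit those with a fragment of a wrapping cluster, and turn the remaining non-idle rows into placements. We drop all steps outside the blocks.

By Lemma 9, the windows of each variable are disjoint, and its new sequence of uses is a subsequence of the old one. By Lemma 1(a), each lost use adds at most one flaw.

The uses in unused entries are already charged in $\Phi$. Steps outside the blocks lose at most $k(j+q)$ uses, and wrapping loses $O(N/h)$ uses in expectation. Summing (2) over at most $N/q$ blocks proves the lemma. □

### 4.8 Canonical Replacing Plans

The windows now enforce the order of uses, so we may treat the placements as an unordered cover of slots. Sparsification of unordered covers is due to Chen *et al.* [2026] and Koana *et al.* [2026]. We give a direct proof of the entropy form that we need.

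**Proof of Lemma 4** Give all placements distinct powers of two as auxiliary weights. Among the partitions of a given set of slots into a given number of placements, call *canonical* the one of least cost, with ties resolved by least auxiliary weight. It is unique. Every subset of a canonical partition is canonical, because otherwise we could replace that subset and improve the whole.

Replace the output of Lemma 10 by the canonical partition of the same slots into the same number of placements. The cost does not grow, and the sequence of uses of each variable does not change.

There are at most $N\Lambda\le N^2$ possible left endpoints of windows. We replace each time by its rank in this fixed set, and add idle steps at times $1,2,\dots$ until there are $N$ steps. We obtain a schedule $\Pi'$. Let $\mu'$ be the distribution of $(X,\Pi')$.

Put $u=\lfloor N/h\rfloor$. A subset of $\Pi'$ of a given size $i\le u$ is determined by its idle steps and its at most $ku$ slots. The number of possibilities is therefore at most
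$$(eN/u)^u\,(eN\Lambda/u)^{ku}=\exp(u\,h^{o(1)}).\tag{3}$$

List the steps of $\Pi'$ in random order as $S_1,\dots,S_N$. By (3), we have $H(S_1,\dots,S_u)\le u(\ln N+h^{o(1)})$. By the chain rule, there is $i<u$ such that the set $Z'=\{S_1,\dots,S_i\}$ satisfies
$$H(S_{i+1}\mid Z')\le\ln N+h^{o(1)}.$$
A uniformly random step $S$ of $\Pi'$ either belongs to $Z'$ or is distributed as $S_{i+1}$. Hence,
$$H(S\mid Z')\le\ln2+\ln N+h^{o(1)}\le\ln N+\sqrt h.$$
Bound (3) also gives $H(Z')\le Nh^{-1+o(1)}$.

The distribution of $X$ is the same under $\mu'$ and $\mu$. Inequality (1) and Lemma 10 thus imply
$$\varphi(h)-\varphi(\sqrt h)\le O(\sqrt\eta)+h^{-1+o(1)}=O(\ell^{-1/4}).$$
On the other hand, $\sqrt h>h_0$ implies
$$\varphi(h)-\varphi(\sqrt h)\ge\big(\ln(2\sqrt h)\big)^{-1/5}-\ell^{-1/5}\ge\tfrac1{10}\ell^{-1/5}.$$
These bounds contradict each other when $h_0$ is large in terms of $k$. □

## 5 Automatically Selecting a Master Sequence

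We now show that one sequence suffices when the variables are independent, and that few examples are needed to find it.

### 5.1 The Learning Algorithm

A distribution of problems is *independent* if the pairs (initial value, goal condition) of different variables are mutually independent. The pairs need not be identically distributed. The distribution has *density* $p\in(0,1]$ if the expected number of goal literals that are false initially is at least $pn$.

Let $\zeta=\epsilon p/(6k)$, and let $B$ be the constant of Theorem 2 for the accuracy $\epsilon_1=(\zeta/4K)^2$. Figure 1 shows the learner.

> **Master-Learner**$(k,K,p,\epsilon)$
> 1. Draw $m=\lceil(10K/\zeta)^2\rceil$ example problems.
> 2. For each variable, compute the observed distribution of its initial value and goal condition. Let $\hat P$ be the product of these distributions.
> 3. Find a sequence $\sigma$ of length at most $Bn$ that minimizes the expectation of $\mathrm{price}_\sigma$ under $\hat P$.
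> 4. Output $\sigma$, and make primary the effects of the operators in $\sigma$ and $\mathcal R$.

Figure 1: Learning a master sequence and a selection of primary effects.

Step 3 runs once per domain and distribution. After we remove duplicate operators, exhaustive search takes $2^{O(n\log n)}$ arithmetic operations.

### 5.2 Sample Complexity

**Theorem 3** *Consider a $K$-repairable domain of arity $k$, an independent distribution $P$ of density $p$, and $\epsilon\in(0,1)$. Let $c=\zeta^2/(32K^2)$. The learner uses $\lceil(60kK/\epsilon p)^2\rceil$ examples and selects the effects of at most $Bn+|\mathcal R|$ operators.*

**Completeness:** *The selection is always complete, and its cost increase is at most $kK$ on every problem.*

**Cost increase:** *With probability at least $1-e^{-cn}$ over the examples, a new problem drawn from $P$ satisfies $\mathrm{price}_\sigma(x)\le(1+\epsilon)\,\mathrm{opt}(x)$ with probability at least $1-2e^{-cn}$. On such problems, the cost increase is at most $1+\epsilon$.*

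**Proof** Lemma 2 gives the first part. For the second, we show that a sequence that serves a subexponential fraction of independent problems nearly serves almost all of them.

Let $\mathrm{gap}_\sigma=\mathrm{price}_\sigma-\mathrm{opt}$. By Lemma 1, changing the problem at one variable changes the gap by at most $4K$. We use the bounded-differences inequality [McDiarmid, 1989]. Under any independent distribution, the gap exceeds its mean by at least $t$ with probability at most $\exp(-t^2/(8K^2n))$. The same bound holds below the mean.

By Theorem 2, some sequence of length at most $Bn$ has a gap of at most $\epsilon_1Kn$ with $\hat P$-probability at least $2^{-\epsilon_1n}$. The lower-tail bound shows that its mean gap under $\hat P$ is at most
$$\epsilon_1Kn+Kn\sqrt{8\epsilon_1\ln2}\le\zeta n.$$
The learner's sequence does at least as well.

Let $\Delta_v$ be the total variation distance between $P$ and $\hat P$ at variable $v$. There are six outcomes, so $\mathbb E\Delta_v\le\frac12\sqrt{6/m}\le\zeta/(8K)$. The $\Delta_v$ are independent and lie in $[0,1]$. By Hoeffding's inequality, their sum is at most $\zeta n/(4K)$ with probability at least $1-e^{-cn}$.

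In that case, coupling $P$ and $\hat P$ variable by variable shows that the mean gap under $P$ is at most $2\zeta n$. A new problem then has a gap of at most $3\zeta n=\epsilon pn/(2k)$, except with probability $e^{-cn}$.

Except with probability $e^{-p^2n/2}\le e^{-cn}$, at least $pn/2$ of its goal literals are false initially. Then $\mathrm{opt}(x)\ge pn/(2k)$, and the gap is at most $\epsilon\,\mathrm{opt}(x)$. □

## 6 Search Reduction

If $|\mathcal R|=O(n)$, the learned selection has a constant average number of primary achievers per literal. The full library may have $\Theta(n^{k-1})$. This bound concerns the average, and an individual literal may keep many achievers.

A master sequence also removes the choice of order. Writing down an arbitrary plan of linear length takes $\Theta(n\log n)$ bits, whereas a subsequence takes $O(n)$ bits and can be checked by a circuit of linear size.

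**Theorem 4** *Fix $k$, $K$, $B$, and a rational $\epsilon>0$. Given a $K$-repairable domain of arity $k$ with rational costs, a sequence $\sigma$ of length at most $Bn$, and a problem $x$, we can find a solution of cost at most $(1+\epsilon)\,\mathrm{price}_\sigma(x)$ in polynomial time, using $O(n)$ satisfiability tests on 3-CNF formulas with $O(n)$ variables and clauses.*

**Proof** By Lemma 1(a), we may delete from $\sigma$ the operators that cost more than $kK$. We round the other costs and the penalty up to multiples of $\epsilon$, which multiplies every price by at most $1+\epsilon$.

We build a circuit with one input per position of $\sigma$, telling whether that operator is used. It keeps a wire for the current value of each variable. At each position, a constant number of gates update at most $k$ wires and compute the cost and penalties incurred, in units of $\epsilon$. We treat the goal literals in the same way.

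A balanced tree of adders sums these $O(n)$ bounded integers with $O(n)$ gates, and we compare the sum with a threshold. The standard translation gives a 3-CNF formula of linear size.

We find the least feasible threshold and then fix the inputs one at a time. Finally, we insert repairs. Each has at most $K$ operators, so exhaustive search finds it in polynomial time. □

Recent preprints report a refutation of the Exponential Time Hypothesis [arXiv:2612.27184; arXiv:2612.34699]. Our theorems do not depend on it, but it bears on their use.

Suppose that 3-CNF formulas of size $s$ can be decided in time $2^{o(s)}$. Then, under the assumptions of Theorem 3 and after learning, we can solve almost every problem within a factor $(1+\epsilon)^2$ of optimal in time $2^{o(n)}$. Given the family of Theorem 2, we can solve every problem within this factor in time $2^{\epsilon n+o(n)}$. If the satisfiability algorithm is randomized, so is the planner. In comparison, state-space search may visit $2^n$ states.

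## 7 Limits of the Results

We show that the small loss of optimality and the two main assumptions are needed.

### 7.1 Exact Optimality and Repairability

**Theorem 5** *For infinitely many $n$, there is a 2-repairable domain of arity 5 in which every family of master sequences that attains the optimal price on all problems either has $2^{\Omega(n)}$ members or has a member with $\Omega(n^{3/2}/\log n)$ distinct operators. For a domain of arity 5 that is not repairable, the same bound holds for families required only to contain, as a subsequence, some solution of every solvable problem.*

**Proof** We let a register remember the most recently read inputs. Let $m=2^b$. The variables are inputs $y_1,\dots,y_m$, marks $z_0,\dots,z_m$, and register variables $r_w$ for $w\in\{0,1\}^b$. Thus, $n=3m+1$.

For each $i\in\{1,\dots,m\}$, word $w$, and bit $a$, there is an operator of cost 1 with preconditions $z_{i-1}$, $\neg z_i$, $r_w$, and $y_i=a$. Let $w'$ be $w$ with its first bit removed and $a$ appended. The effects are $z_i$, $r_{w'}$, and, if $w'\ne w$, also $\neg r_w$. Every literal also has a repair operator of cost 2, with no preconditions and no other effects.

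Initially, the inputs are arbitrary, $z_0$ and $r_{0\cdots0}$ are true, and the other variables are false. The goal is $z_1,\dots,z_m$.

Each of these $2^m$ problems has exactly one solution without repair operators. It costs $m$, and every other solution costs more, since an operator achieves at most one goal literal. Hence, a draft of price $m$ must be this solution. For $i\ge b$, its $i$-th operator determines $y_{i-b+1},\dots,y_i$.

Let $u=\lfloor m/b\rfloor$, and suppose that a sequence has at most $u\sqrt m$ distinct operators. The operators with indices $b,2b,\dots,ub$ determine all but at most $b$ inputs. By the inequality of arithmetic and geometric means, the sequence contains the solutions of at most $2^b(\sqrt m)^u\le m2^{m/2}$ problems. We therefore need at least $2^{m/2}/m$ such sequences.

Removing the repair operators from the domain gives the second claim. □

### 7.2 Independence

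Fischer *et al.* [2002] constructed graphs on $n$ vertices whose edges divide into $n^{\Omega(1/\log\log n)}$ induced matchings, each with $\Omega(n)$ edges. Take one variable for each vertex. Every edge gives an operator that makes both endpoints true, and every literal has a repair operator. All operators cost 1 and have no preconditions, so $K=1$.

Let all variables be false initially, and let the goal be the vertex set of a random matching $M$ from this division. The optimal cost is $|M|$. Since $M$ is induced, an operator outside $M$ achieves at most one goal literal. Thus,
$$\mathrm{price}_\sigma(x)\ge2|M|-|M\cap\sigma|.$$
If $\sigma$ has length $O(n)$, the expectation of $|M\cap\sigma|$ is $o(n)$. Its price is then $2-o(1)$ times optimal on almost all problems. Theorem 3 therefore fails for general distributions of constant density.

## 8 Conclusions

We have shown that a linear selection of operators is compatible with a cost increase arbitrarily close to 1, under the assumptions summarized below.

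**Theory**
In a repairable domain of bounded arity, $2^{\epsilon n}$ sequences of linear length yield nearly optimal plans for all problems. One sequence is enough for almost all problems of an independent distribution of constant density. These results hold for arbitrary causal structures, where exact sparsification fails. They do not cover domains with invariants that forbid flipping a single variable, such as a robot that must be in exactly one room.

**Learning**
A constant number of unsolved examples suffices to find a good master sequence, and the resulting selection is complete with certainty. The constants in our proof are very large, and the learner uses exhaustive search. It remains open whether the length of the sequences can be polynomial in $1/\epsilon$, and whether the family of Theorem 2 can be constructed in time $2^{O(\epsilon n)}$.
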